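# Lower Bounds for Recurrent Reachability in Continuous Linear Dynamical Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

The Infinite Zeros Problem asks whether a given solution of a linear differential equation with constant coefficients has infinitely many non-negative real zeros. Chonev, Ouaknine and Worrell decided it at low order, and showed that a procedure for order 9 would compute the Lagrange constants of algebraic numbers. We prove lower bounds that are independent of what those constants turn out to be. When the order is part of the input, the problem is $\Sigma_2^p$-hard, even for rational data. Assuming a weak form of Cramér's conjecture on prime gaps, it is $\mathsf{PP}$-hard under nondeterministic polynomial-time reductions, and so lies outside the polynomial hierarchy unless the hierarchy collapses. With two time parameters the problem is unconditionally undecidable, even for two fixed commuting rational matrices and a fixed initial vector, with only the target hyperplane as input.

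## 1 Introduction

Consider a trajectory $\boldsymbol x(t)=e^{At}\boldsymbol x_0$ of the system $d\boldsymbol x/dt=A\boldsymbol x$, and a hyperplane with normal vector $\boldsymbol v$. The trajectory meets the hyperplane at the zeros of $f(t)=\boldsymbol v^T\boldsymbol x(t)$, and this function satisfies an equation
$$f^{(m)}+c_{m-1}f^{(m-1)}+\dots+c_0f=0. \tag{1}$$
In the *Infinite Zeros Problem* we are given the coefficients and initial values of (1), and must decide whether $f$ has infinitely many zeros $t\ge0$. In general the data may be real algebraic. All our instances have rational data, written in binary.

Chonev, Ouaknine and Worrell [6] decided the problem up to order 7, and later at order 8 [8]. They also showed that an algorithm for order 9 would compute the Lagrange constant of every real algebraic number. This explains why an algorithm is hard to find, but does not bound its cost. Indeed, if all algebraic numbers of degree at least three have Lagrange constant $0$, as is commonly expected, then those constants are trivial to compute.

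We give three limits on extensions of the decision procedures of [6].

First, the Infinite Zeros Problem at unrestricted order is $\Sigma_2^p$-hard under polynomial-time many-one reductions (Theorem 10). In particular, it is in neither $\mathsf{NP}$ nor $\mathsf{coNP}$ unless the polynomial hierarchy collapses.

Second, assume that for some $c$ and all large $x$ there is a prime in $[x,\,x+\exp((\log\log x)^c)]$. Then every language in $\mathsf{NP}^{\mathsf{PP}}$ has a nondeterministic polynomial-time reduction to the problem (Theorem 11). Under this assumption the problem belongs to no level of the polynomial hierarchy, unless the hierarchy collapses.

In both reductions, $f$ either changes sign infinitely often or is ultimately positive. The bounds therefore also apply to recurrent reachability of a halfspace, and do not depend on the difficulty of detecting tangential zeros.

Third, suppose that the system may switch once, without a reset, from a matrix $A_1$ to a matrix $A_2$. We construct fixed commuting rational $A_1,A_2$ and a fixed rational $\boldsymbol x_0$ for which it is undecidable, given $\boldsymbol v$, whether
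$$\{(t,t')\in\mathbb R_{\ge0}^2:\ \boldsymbol v^Te^{A_2t'}e^{A_1t}\boldsymbol x_0=0\}$$
is unbounded, or even whether it is non-empty (Theorem 12). Decidability for a single flow remains open.

The obstacle to the first two results is that the Infinite Zeros Problem ignores every bounded time interval, so a witness has to recur forever. We take the frequencies to be a basis of a number field. When all the oscillations are nearly in phase, the time encodes an algebraic integer, and multiplication by units gives infinitely many later times encoding integers of the same norm. We show that units can also steer a quarter of the conjugates freely. These conjugates serve as real variables in which to evaluate an arithmetic circuit. The instance then compares the circuit's output with the norm, which is necessarily an integer.

### 1.1 Related Work

To our knowledge, the best previous complexity bound is the $\mathsf{NP}$-hardness that comes from the construction of Bell, Delvenne, Jungers and Blondel [3]; see also [10, Section 4.2]. That construction uses Kronecker's theorem to simulate the minimisation of a polynomial on a torus. Such minimisation is expressible in the existential theory of the reals, which is not known to be even $\mathsf{coNP}$-hard. The existence of at least one zero is studied in [7, 8].

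In discrete time, a Cramér-type conjecture was used in [11] to obtain decidability of the Skolem Problem. Unconditional proofs have since been announced, for example in [2]. Here prime gaps serve to prove a lower bound.

The classical undecidability results for real zeros [16, 21] use either one real variable for each Diophantine unknown, or nested sines. Undecidability for products of matrix exponentials is proved in [13], with the number of matrices part of the input. Theorem 12 needs two factors.

Several ingredients are borrowed. Using units to approximate a basis of a number field is classical [14], and norms have been used in a similar way to recognise sets by generalised polynomials [5]. Section 4 adapts Plaisted's encoding of truth assignments by cyclotomic factors [15]. Section 5 stores a count in a digit of a circuit-generated integer, as in [1].

## 2 Mathematical Background

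### 2.1 Multiquadratic Fields

Let $a_1,\dots,a_k>1$ be pairwise coprime squarefree integers, which we call *radicands*. Put
$$K=\mathbb Q(\sqrt{a_1},\dots,\sqrt{a_k}),\qquad \mathcal O=\mathbb Z[\sqrt{a_1},\dots,\sqrt{a_k}],\qquad d=2^k,\qquad n=d-1.$$
The Galois group $G$ of $K$ is $\mathbb F_2^k$. We write $1$ both for its identity and for its trivial character. The products of subsets of the $\sqrt{a_i}$ form a $\mathbb Z$-basis $(\omega_\chi)$ of $\mathcal O$, indexed by the characters of $G$ so that $\sigma(\omega_\chi)=\chi(\sigma)\omega_\chi$. The coordinates of $y=\sum_\chi y_\chi\omega_\chi$ are
$$y_\chi=\frac1{d\omega_\chi}\sum_\sigma\chi(\sigma)\sigma(y). \tag{2}$$
For $y\in\mathcal O$, the norm $N(y)=\prod_\sigma\sigma(y)$ is an integer. If it equals $1$, then $y$ is a unit of $\mathcal O$.

For $\chi\ne1$, Pell's equation provides a unit $\varepsilon_\chi>1$ of $\mathbb Z[\omega_\chi]$ with $\sigma(\varepsilon_\chi)=\varepsilon_\chi^{\chi(\sigma)}$. For distinct $\chi,\chi'$, the ratio $\log\varepsilon_\chi/\log\varepsilon_{\chi'}$ is irrational. Otherwise a common power would lie in two different quadratic fields, and so would be a rational unit greater than $1$.

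**Lemma 1.** *There are units $\theta_j\in\mathcal O$ of norm $1$ with $\theta_j\to\infty$ and $\theta_j^{1/n}\sigma(\theta_j)\to1$ for every $\sigma\neq1$.*

*Proof.* Dirichlet's simultaneous approximation theorem gives a sequence $L\to\infty$ and integers $m_\chi$ with $m_\chi\log\varepsilon_\chi=L+o(1)$ for all $\chi\ne1$. Let $\theta=\prod_{\chi\ne1}\varepsilon_\chi^{m_\chi}$. Then $\log\sigma(\theta)=L\sum_{\chi\ne1}\chi(\sigma)+o(1)$. The character sum is $n$ for $\sigma=1$ and $-1$ otherwise. ∎

For $k\ge5$, let $H\le G$ consist of the vectors whose first two coordinates vanish, and let $B$ be spanned by the first five basis vectors. Then $|H|=d/4$, $|B|=32$, and $H$ and $B$ generate $G$. We call the cosets of $B$ *blocks*. Let $\mathcal U$ be the group generated by those $\varepsilon_\chi$ for which $\chi$ is non-trivial on $B$.

**Lemma 2.** *For every $u\in\mathcal U$ and every block $C$ we have $\prod_{\sigma\in C}\sigma(u)=1$. The vectors $(\sigma(u))_{\sigma\in H}$, for $u\in\mathcal U$, are dense in $\mathbb R_{>0}^H$.*

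*Proof.* A character that is non-trivial on $B$ sums to zero on each block. This gives the first claim.

A character $\psi$ of $H$ has four extensions to $G$, at most one of which is trivial on $B$. Choose two extensions $\chi,\chi'$ that are non-trivial on $B$. In logarithmic coordinates, $\varepsilon_\chi$ and $\varepsilon_{\chi'}$ map to $(\log\varepsilon_\chi)\psi$ and $(\log\varepsilon_{\chi'})\psi$. These vectors generate a dense subgroup of the line $\mathbb R\psi$. The second claim follows because the characters $\psi$ form a basis of $\mathbb R^H$. ∎

**Lemma 3.** *If every $a_i$ is a square modulo a prime $p$, then $N(y)=\lambda p$ for some $y\in\mathcal O$ and some integer $\lambda$ with $0<|\lambda|\le d^{d/2}(a_1\cdots a_k)^{d/4}$.*

*Proof.* The stated bound, say $\Delta$, is the covolume $|\det(\chi(\sigma)\omega_\chi)|$ of $\mathcal O$ in $\mathbb R^G$. There is a ring homomorphism $\mathcal O\to\mathbb F_p$, and its kernel $\mathfrak p$ has covolume $p\Delta$. By Minkowski's theorem, some non-zero $y\in\mathfrak p$ has $|\sigma(y)|\le(p\Delta)^{1/d}$ for all $\sigma$. Finally, $N(y)\in\mathfrak p\cap\mathbb Z=p\mathbb Z$. ∎

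### 2.2 Passing to Rational Data

A *$K$-function* is a finite sum of terms $ct^j\cos(\mu t)$ and $ct^j\sin(\mu t)$ with $c,\mu\in K$. It is represented by listing its terms, with the degrees $j$ in unary. A $K$-function of $(t,t')$ is a finite sum of products of such terms in $t$ and in $t'$.

**Lemma 4.** *Given the radicands and a $K$-function $g$, one can compute an equation (1) with rational coefficients and initial values whose solution satisfies*
$$0<f(t)-e^{\alpha t}g(t)<Ce^{\beta t}\qquad(t\ge0)$$
*for some constants $C$ and $\beta<\alpha$. The running time is polynomial in $d$ and the input length.*

*The same holds in two variables, with $t+t'$ in the exponents. In that case $f$ has rational Taylor coefficients and satisfies $p(\partial_t)f=p(\partial_{t'})f=0$ for a monic $p\in\mathbb Q[z]$. This polynomial depends only on the radicands, a finite set containing the frequencies of $g$, and a bound on its degree.*

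*Proof.* Let $g^\sigma$ result from applying $\sigma$ to every $c$ and $\mu$. Its Taylor coefficients are the images under $\sigma$ of those of $g$. Put $\alpha=\sum_i\sqrt{a_i}$ and choose an integer $\beta\in(\alpha-2,\alpha)$. For $\sigma\ne1$ we have $\sigma(\alpha)\le\alpha-2\sqrt2<\beta-\frac12$.

Let $D\ge1$ bound the degree of $g$, and compute an integer $L\ge1$ with $|g^\sigma(t)|\le L(1+t)^D$ for all $\sigma$. Define
$$f(t)=\sum_{\sigma}e^{\sigma(\alpha)t}g^\sigma(t)+dL(2D)^De^{\beta t}.$$
The required inequalities follow from $(1+t)^De^{-t/2}\le(2D)^D$. The Taylor coefficients of $f$ are fixed by $G$, hence rational. So are the coefficients of its annihilating polynomial
$$p(z)=(z-\beta)\prod_{\sigma,\mu}\big((z-\sigma(\alpha))^2+\sigma(\mu)^2\big)^{D+1}.$$
Both $p$ and the initial values are found by arithmetic in $K$ on numbers of polynomial length. The argument in two variables is identical. ∎

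### 2.3 Arithmetic Circuits

A *circuit* has input nodes, integer constants written in binary, and binary gates $+,-,\times$. Its *size* is its number of nodes. We use the following standard consequence of the Brent–Salamin algorithm [4, 17]; see also [1].

**Lemma 5.** *Given $r$, one can construct in time polynomial in $r$ a circuit of size $O(r^2)$, with bounded constants, computing two integers whose ratio is within $2^{-2^r}$ of $\pi$.*

Indeed, $r+O(1)$ steps of the arithmetic-geometric mean iteration suffice. Every square root is taken of a number near the interval $[\frac12,1]$, and is replaced by $r+O(1)$ Newton steps. The resulting errors are amplified by a factor $2^{O(r)}$. Divisions are removed by keeping numerators and denominators separately.

## 3 Oscillations and Norms

Implied constants in this section may depend on everything except the time. For $t\ge0$, choose integers $m_\chi$ such that $\delta_\chi=t/\omega_\chi-2\pi m_\chi$ lies in $[-\pi,\pi)$. Define
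$$\langle t\rangle=\sum_\chi m_\chi\omega_\chi\in\mathcal O,\qquad\delta(t)=\max_\chi|\delta_\chi|,$$
and the $K$-functions
$$\xi_\sigma(t)=\sum_\chi\chi(\sigma)\big(t-\omega_\chi\sin(t/\omega_\chi)\big),\qquad\Xi(t)=\prod_\sigma\xi_\sigma(t).$$

**Lemma 6.**

1. *Write $\delta=\delta(t)$. Then $2\pi\langle t\rangle=dt+O(\delta)$, and $\sigma\langle t\rangle=O(\delta)$ for $\sigma\ne1$. Moreover,*
$$\xi_\sigma(t)=2\pi\sigma\langle t\rangle+O(\delta^3)\ \text{ for all }\sigma,\qquad\Xi(t)=(2\pi)^dN\langle t\rangle+O\big((1+t)\delta^{d+1}\big).$$
2. *Let $x=\sum x_\chi\omega_\chi\in\mathcal O$ and $t=2\pi x_1+h\ge0$. If $\rho=|h|+2\pi\max_{\sigma\ne1}|\sigma(x)|$ is less than $\pi$, then $\langle t\rangle=x$ and $\delta(t)\le\rho$.*

*Proof.* We have $2\pi\sigma\langle t\rangle=\sum_\chi\chi(\sigma)(t-\omega_\chi\delta_\chi)$. Orthogonality of characters and $\sin\delta_\chi=\delta_\chi+O(\delta^3)$ give the first three estimates. The last follows by replacing the factors of $\Xi$ one at a time.

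For part 2, formula (2) gives $|x_1-x_\chi\omega_\chi|\le\max_{\sigma\ne1}|\sigma(x)|$. Hence $|t/\omega_\chi-2\pi x_\chi|\le\rho$ for all $\chi$. ∎

Expanding $\Xi$ produces exponentially many terms in $d$, so a polynomial-time reduction cannot use it directly. We work instead with polynomials of bounded degree in the $\xi_\sigma$. Write $s=\sin t$, and for $s\ne0$ define $\boldsymbol w(t)\in\mathbb R^G$ by
$$w_1=s^n\xi_1,\qquad w_\sigma=\xi_\sigma/s\quad(\sigma\ne1).$$
Thus $\prod_\sigma w_\sigma=\Xi$. For $y\in\mathcal O$, define $\hat y\in\mathbb R^G$ by $\hat y_1=(2\pi)^dy$ and $\hat y_\sigma=\sigma(y)$ for $\sigma\ne1$.

**Proposition 7.** *Let $d\ge128$, and let $Q$ be an integer polynomial of degree at most $72$ with $Q\ge-1$ on $\mathbb R^G$. Given $Q$ and the radicands, one can compute, in time polynomial in $d$ and the input length, a rational instance $f$ with the following properties.*

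1. *If $Q(\hat y)<0$ for some positive $y\in\mathcal O$, then $f$ changes sign infinitely often.*
2. *If $f$ is not ultimately positive, then there are points $\boldsymbol w$ with $Q(\boldsymbol w)<0$ for which $(2\pi)^{-d}\prod_\sigma w_\sigma$ is arbitrarily close to $\mathbb Z$.*

*Proof.* Put
$$g(t)=s^{72}Q(\boldsymbol w(t))+t^{74}\sum_\chi\big(1-\cos(t/\omega_\chi)\big)^{37d}.$$
Each monomial of the first summand is a product of at most $72$ functions $\xi_\sigma$ and a power $s^j$ with $0\le j\le72d$. So $g$ is a $K$-function that can be expanded in polynomial time. Let $f$ be given by Lemma 4. The first summand of $g$ is at least $-s^{72}$. By continuity, $g\ge0$ and hence $f>0$ at all non-negative multiples of $\pi$.

For part 1, apply Lemma 6(2) to $x=y\theta_j$ and $h=2\pi\theta_j^{-1/n}$, with $\theta_j$ from Lemma 1. We obtain times $t_j\asymp h^{-n}$ at which $\langle t_j\rangle=y\theta_j$, $\delta(t_j)=O(h)$ and $s\sim h$. Lemma 6(1) now gives $\boldsymbol w(t_j)\to\hat y$. The second summand of $g(t_j)$ is $O(h^{-74n}h^{74d})=O(h^{74})$. Therefore
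$$g(t_j)\sim h^{72}Q(\hat y).$$
This is negative and only polynomially small in $t_j$. Since $\beta<\alpha$, we get $f(t_j)<0$ for large $j$.

For part 2, we have $g(t)<0$ at arbitrarily large times. At such a time $s\ne0$, $Q(\boldsymbol w(t))<0$, and the second summand of $g$ is less than $1$. As $1-\cos\delta\ge\delta^2/5$ on $[-\pi,\pi]$, this forces $\delta(t)=O(t^{-1/d})$. Lemma 6(1) gives
$$\prod_\sigma w_\sigma(t)=(2\pi)^dN\langle t\rangle+O(t^{-1/d}).\qquad∎$$

The next lemma uses Lemma 2 to evaluate a circuit inside $Q$. Its proof is in Appendix A.

**Lemma 8.** *Let $d\ge1024$, $\ell=d/128$ and $R=2^{2^\ell}$. Let $\Gamma(\boldsymbol b,v)$ be a circuit of size at most $\ell$, with Boolean inputs $\boldsymbol b$, one real input $v$, and constants of absolute value at most $R$. In time polynomial in $d$ and the length of $\Gamma$, one can compute an integer polynomial $Q\ge-1$ of degree at most $72$ such that:*

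1. *If $0\ne y\in\mathcal O$, $v=(2\pi)^dN(y)$, $|v|\le R$, and $\Gamma(\boldsymbol b,v)\le-1$ for some $\boldsymbol b$, then $Q(\hat z)<0$ for some positive $z\in\mathcal O$.*
2. *If $Q(\boldsymbol w)<0$, then $\Gamma(\boldsymbol b,\prod_\sigma w_\sigma)<0$ for some $\boldsymbol b$.*

We can now show that the Infinite Zeros Problem distinguishes numbers close to a norm from numbers far from every integer.

**Theorem 9.** *There is a polynomial $q$ with the following property. Suppose we are given a circuit of size at most $m$, with constants of absolute value at most $2^{2^m}$, Boolean inputs $\boldsymbol b$, and outputs $U(\boldsymbol b)$, $V(\boldsymbol b)\ge1$ and $E(\boldsymbol b)\ge1$. Suppose we are also given radicands with $d\ge q(m)$. In time polynomial in $d$ and the input length, one can compute a rational instance $f$ such that:*

1. *If $|N(y)-U/V|\le1/E$ for some $\boldsymbol b$ and some non-zero $y\in\mathcal O$, then $f$ changes sign infinitely often.*
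2. *If $|M-U/V|\ge4/E$ for all $\boldsymbol b$ and all $M\in\mathbb Z$, then $f$ is ultimately positive.*

*Proof.* The outputs are bounded in absolute value by $T=2^{2^{2m}}$. By Lemma 5 and $k$ squarings, a circuit of size $O((m+k)^2)$ computes positive integers $A,A'$ for which $\kappa=(2\pi)^dA'/A$ satisfies $|\kappa-1|\le1/(12T^2)$. Let
$$\Gamma(\boldsymbol b,v)=E^2(VA'v-UA)^2-4V^2A^2.$$
Choose $q$ so that $d\ge q(m)$ guarantees the hypotheses of Lemma 8 for $\Gamma$, and also $2T(2\pi)^d\le R$. Apply Lemma 8 and then Proposition 7. For $v=(2\pi)^d\mu$ we have
$$\Gamma=V^2A^2\big(E^2(\kappa\mu-U/V)^2-4\big).$$

In case 1, take $\mu=N(y)$. Then $|\mu|\le2T$, so $|\kappa\mu-U/V|\le3/(2E)$ and $\Gamma\le-1$. Hence $f$ changes sign infinitely often.

In case 2, suppose $f$ is not ultimately positive. Then $\Gamma<0$ for some $\boldsymbol b$ and some $\mu$ within $1/T$ of an integer $M$. Thus $|\kappa\mu-U/V|<2/E$, which gives $|\mu|\le6T$ and $|\kappa\mu-\mu|\le1/(2T)$. It follows that $|M-U/V|<4/E$, a contradiction. ∎

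## 4 Hardness at the Second Level

**Theorem 10.** *The Infinite Zeros Problem, with the order part of the input, is $\Sigma_2^p$-hard under polynomial-time many-one reductions. This holds for rational instances that either change sign infinitely often or are ultimately positive.*

*Proof.* We reduce from the truth of $\exists\boldsymbol b\,\forall\boldsymbol e\ \varphi(\boldsymbol b,\boldsymbol e)$, where $\varphi$ is a disjunction of terms with three literals each [18]. Let $\boldsymbol e=(e_1,\dots,e_r)$ with $r\ge2$. Let $p_1,\dots,p_r$ be the first $r$ primes, and put
$$X=\prod_ip_i,\qquad D=X^X-1,\qquad T_i=X^{X/p_i}-1,\qquad F_i=\sum_{j=0}^{p_i-1}X^{jX/p_i}.$$
Repeated squaring gives circuits of polynomial size for these integers. We have $T_iF_i=D$, $F_i\equiv p_i\pmod{T_i}$ and $T_i\equiv-1\pmod{p_i}$. In particular, $T_i$ and $F_i$ are coprime.

Let $p$ be a prime dividing $D$, and $p^a$ its exact power in $D$. Define an assignment $\boldsymbol e(p)$ by setting $e_i(p)=1$ if $p\mid T_i$, and $e_i(p)=0$ if $p\mid F_i$. Then
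$$F_i\equiv p_i\,e_i(p)\pmod{p^a}. \tag{3}$$

Every assignment $\boldsymbol e$ arises in this way. Indeed, let $h=\prod_{i:e_i=0}p_i$. The cyclotomic value $\Phi_h(X)$ is at least $X-1>1$, so it has a prime factor $p$. If $e_i=1$, then $h\mid X/p_i$, so $\Phi_h(X)\mid T_i$. If $e_i=0$, then $h$ divides $X$ but not $X/p_i$, so $\Phi_h(X)\mid F_i$. Thus $\boldsymbol e(p)=\boldsymbol e$.

Represent the variable $e_i$ by the integer $(X/p_i)F_i$, and $b_j$ by $Xb_j$. Represent a negated variable by $X$ minus the integer for that variable. Let
$$S(\boldsymbol b)=\prod_{\text{terms of }\varphi}(X^3-L_1L_2L_3),$$
where $L_1,L_2,L_3$ represent the literals of the term. By (3), a factor is $0$ modulo $p^a$ if its term is true at $(\boldsymbol b,\boldsymbol e(p))$. Otherwise it is congruent to $X^3$, which is invertible modulo $p^a$. Hence
$$D\mid S(\boldsymbol b)\iff\forall\boldsymbol e\ \varphi(\boldsymbol b,\boldsymbol e).$$

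Set $U=(D^2+S^2)^d$, $V=D^{2d}$ and $E=4V$. The circuit for these has size $m=|\varphi|^{O(1)}+O(\log d)$. We can therefore choose a power of two $d\ge q(m)$ that is polynomial in $|\varphi|$. Take the first $k$ primes as radicands and apply Theorem 9.

If $D\mid S(\boldsymbol b)$ for some $\boldsymbol b$, then $y=1+(S/D)^2$ is a positive rational integer with $N(y)=y^d=U/V$. So $f$ changes sign infinitely often. Otherwise $U/V$ is never an integer. Its distance from $\mathbb Z$ is then at least $1/V=4/E$, and $f$ is ultimately positive. ∎

## 5 Hardness for Counting

Section 4 needed only the fact that $d$-th powers are norms. To test a number whose integer part we do not control, we need a norm near a small multiple of it. Primes supply such norms through Lemma 3.

**Hypothesis (G).** *There is a constant $c$ such that, for all sufficiently large $x$, the interval $[x,\,x+\exp((\log\log x)^c)]$ contains a prime.*

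This is unproved. It follows from Cramér's conjecture [9], which predicts gaps $O(\log^2x)$, and from any polylogarithmic bound on prime gaps.

A *nondeterministic reduction* is a nondeterministic polynomial-time machine that outputs an instance on each path. An input belongs to the reduced language exactly when some path outputs a yes-instance.

**Theorem 11.** *Assume (G). Every language in $\mathsf{NP}^{\mathsf{PP}}$ has a nondeterministic reduction to the Infinite Zeros Problem with rational data and unrestricted order. Consequently, if that problem lies in $\Sigma_j^p$ for some $j\ge1$, the polynomial hierarchy equals $\Sigma_j^p$.*

*Proof.* The consequence follows from Toda's theorem $\mathsf{PH}\subseteq\mathsf P^{\mathsf{PP}}$ [19], since $\Sigma_j^p$ is closed under these reductions. By Torán's theorem $\mathsf{NP}^{\mathsf{PP}}=\exists\cdot\mathsf{C_=P}$ [20], it suffices to reduce the following problem: does a given Boolean circuit have exactly $c_0$ satisfying assignments?

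*Storing the count in a digit.* The gate condition $x=\mathrm{NAND}(x',x'')$ holds exactly when $x'+x''+2x+z=3$ for some bit $z$, which is then unique. Write one such equation for each gate, and one fixing the output. Adding them with weights $1,8,8^2,\dots$ causes no carries. So the number of satisfying assignments equals the number of Boolean solutions of a single equation $\sum_{i=1}^rs_ix_i=J$, with $s_i,J\in\mathbb N$. This number is the coefficient $g_J$ of
$$F(Z)=\prod_{i=1}^r(1+Z^{s_i})=\sum_ig_iZ^i.$$
We may assume $0\le c_0\le2^r$. Let $\nu$ be the total length of $s_1,\dots,s_r,J,c_0$.

For a power of two $d=2^k$ to be fixed below, put $\Lambda=2^{d^2}$ and $Z=2^{r+3}\Lambda$. Since $\sum_i g_i=2^r$, we have
$$\zeta:=\frac{F(Z)-c_0Z^J}{Z^{J+1}}=M_0+\frac{g_J-c_0}Z+\vartheta,\qquad M_0\in\mathbb N,\quad0\le\vartheta\le\frac{2^r}{Z^2}. \tag{4}$$
Here $\log\log(M_0+3)=O(\nu+k)$. By (G), there is a fixed polynomial $q'$ such that $M_0+j$ is prime for some $0\le j\le2^{q'(\nu+k)}$.

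*The reduction.* Guess an integer $j$ in this range, and an integer $\lambda$ with $0<|\lambda|\le\Lambda$. Divide the first $2k$ primes into $k$ pairs. For each pair $\{p',p''\}$, guess one radicand from $\{p',p'',p'p''\}$. Set
$$U=\lambda\big(F(Z)-c_0Z^J+jZ^{J+1}\big),\qquad V=Z^{J+1},\qquad E=8Z,$$
so that $U/V=\lambda(\zeta+j)$.

With $\lambda$ and $j$ as constant nodes, this circuit satisfies the bounds of Theorem 9 for some $m=\nu^{O(1)}+O(k)$ that is independent of the guesses. Fix $d\ge q(m)$ polynomial in $\nu$, and large enough that the product of the first $2k$ primes is at most $2^d$. The bound in Lemma 3 is then at most $\Lambda$. Output the instance given by Theorem 9.

*Case I: $g_J=c_0$.* Choose $j$ so that $p=M_0+j$ is prime. For each pair, at least one of $p',p'',p'p''$ is a square modulo $p$. Choose these as radicands. Lemma 3 gives $y$ and an admissible $\lambda$ with $N(y)=\lambda p$. By (4),
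$$|N(y)-U/V|=|\lambda|\vartheta\le\Lambda2^r/Z^2=1/E.$$
On this path, $f$ has infinitely many zeros.

*Case II: $g_J\ne c_0$.* On every path, $U/V$ differs from the integer $\lambda(M_0+j)$ by $\lambda\big((g_J-c_0)/Z+\vartheta\big)$. The absolute value of this difference is at least $1/(2Z)=4/E$ and at most $\Lambda(2^r+1)/Z\le1/4$. Hence $f$ is ultimately positive on every path. ∎

## 6 Undecidability with Two Flows

With two time parameters, one can encode a unit $x$ and the other an arbitrary $x'\in\mathcal O$. All $d$ coordinates of $x'/x$ are then integers, and they can be used as Diophantine unknowns. Efficiency no longer matters, so we may use $\Xi$ directly.

**Theorem 12.** *There are commuting rational matrices $A_1,A_2$ and a rational vector $\boldsymbol x_0$ such that no algorithm, given a rational vector $\boldsymbol v$, distinguishes between the following two cases for $f(t,t')=\boldsymbol v^Te^{A_2t'}e^{A_1t}\boldsymbol x_0$:*

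- *$f>0$ throughout $\mathbb R_{\ge0}^2$;*
- *$f$ has zeros, and takes negative values, with $\min(t,t')$ arbitrarily large.*

*Proof.* By Matiyasevich's theorem [12], there is an integer polynomial $P(r;\boldsymbol y)$ for which it is undecidable, given $r\in\mathbb N$, whether $P(r;\boldsymbol y)=0$ has an integer solution. Let $D$ be its degree. Fix $K$ with $n$ at least the number of unknowns, and index the unknowns by non-trivial characters. Put $m=(D+3)dn$ and $\epsilon=1/m$, and let $c$ be the integer nearest to $(2\pi)^d$. Following (2), define
$$Y_\chi=\frac1{d\omega_\chi}\sum_\sigma\chi(\sigma)\frac{\xi_\sigma(t')}{\xi_\sigma(t)},\qquad W(t)=\sum_\chi\big(1-\cos(t/\omega_\chi)\big)^{nm+1}.$$
For a positive integer $T$ to be chosen, let
$$\Psi=\frac Tt+\frac{t'^{\,m}}{t^{m+1}}+t^{2m}\big(W(t)+W(t')\big)+(\Xi(t)-c)^2+4P(r;\boldsymbol Y)^2,$$
$$g(t,t')=t^{m+1}\,\Xi(t)^{2D}\,(\Psi-1).$$
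All denominators cancel, so $g$ is a $K$-function. By continuity, $g\ge-t^{m+1}\Xi(t)^{2D}$ on the whole quadrant. Hence $g<0$ implies that $\Psi$ is defined and that each of its five summands is less than $1$.

*A negative value gives a solution.* Suppose $g(t,t')<0$. The implied constants below are independent of $r$ and $T$, and $T$ is taken sufficiently large. The first three summands give
$$t>T,\qquad t'<t^{1+\epsilon},\qquad\delta(t),\,\delta(t')=O(t^{-1/n+\epsilon}).$$
Let $x=\langle t\rangle$. By Lemma 6, $\Xi(t)=(2\pi)^dN(x)+O(t^{-1/n})$. The fourth summand then forces $N(x)=1$. Therefore $y=\langle t'\rangle/x$ belongs to $\mathcal O$.

We have $x\asymp t$, and the other conjugates of $x$ are $O(t^{-1/n+\epsilon})$. Since the product of all the conjugates is $1$, each has absolute value $\Omega(t^{-1/n-n\epsilon})$. Consequently $\sigma(y)=O(t^{d\epsilon})$ for all $\sigma$.

The errors in $\xi_\sigma(t)$ and $\xi_\sigma(t')$ given by Lemma 6 are $O(t^{-3/n+3\epsilon})$. Hence
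$$\frac{\xi_\sigma(t')}{\xi_\sigma(t)}-\sigma(y)=\frac{\xi_\sigma(t')-\sigma(y)\xi_\sigma(t)}{\xi_\sigma(t)}=O(t^{-2/n+3d\epsilon}).$$
For the integer coordinate vector $\boldsymbol y$ of $y$, it follows that
$$P(r;\boldsymbol Y)-P(r;\boldsymbol y)=O\big((1+r)^Dt^{-2/n+(D+3)d\epsilon}\big)=O\big((1+r)^Dt^{-1/n}\big).$$
Take $T=C_0(1+r)^{Dn}$ with a sufficiently large fixed integer $C_0$. The error is then less than $\frac12$. The fifth summand gives $|P(r;\boldsymbol Y)|<\frac12$, so the integer $P(r;\boldsymbol y)$ is zero.

*A solution gives negative values.* Suppose $P(r;\boldsymbol y)=0$. Choose the unused coordinate $y_1$ so that $y=\sum y_\chi\omega_\chi$ is positive. Apply Lemma 6(2), with $h=0$, to $\theta_j$ and to $y\theta_j$. This gives times $t_j\asymp t'_j\asymp\theta_j$ with $\delta(t_j),\delta(t_j')=O(t_j^{-1/n})$.

Along this sequence, the first three summands of $\Psi$ tend to $0$, while $\Xi(t_j)\to(2\pi)^d$ and $\boldsymbol Y\to\boldsymbol y$. Thus $\limsup\Psi\le\frac14$, and $g(t_j,t_j')\le-1$ for large $j$.

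*The matrices.* Apply Lemma 4 to $g$. If there is no solution, then $g\ge0$, and so $f>0$ on the quadrant. If there is a solution, then $f(t_j,t'_j)<0$ for large $j$. Also $f(t_j,t')>0$ for $t'\ge t_j^{1+\epsilon}$, so $f(t_j,\cdot)$ has a zero beyond $t_j'$.

The parameter $r$ affects only the coefficients of $g$. The polynomial $p$ of Lemma 4 can therefore be fixed once and for all. Let $\boldsymbol\phi=(\phi_i)_{0\le i<\deg p}$ be the solutions of $p(\partial_t)\phi=0$ with $\phi_i^{(j)}(0)$ equal to $1$ for $j=i$ and to $0$ for the other $j<\deg p$. Then $\boldsymbol\phi'=C\boldsymbol\phi$ for a rational matrix $C$, and
$$f(t,t')=\sum_{i,j}\partial_t^i\partial_{t'}^jf(0,0)\,\phi_i(t)\phi_j(t').$$
Take $A_1=C\otimes I$, $A_2=I\otimes C$ and $\boldsymbol x_0=\boldsymbol\phi(0)\otimes\boldsymbol\phi(0)$. The vector $\boldsymbol v$ lists the derivatives $\partial_t^i\partial_{t'}^jf(0,0)$, which are rational and computable from $r$. ∎

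## A Proof of the Circuit Lemma

We prove Lemma 8. Recall that $\ell=d/128\ge8$ and $R=2^{2^\ell}$.

*Construction.* There are $4\ell$ blocks. Let $\Pi_1,\dots,\Pi_{4\ell}$ be the products of the variables $w_\sigma$ over the blocks. Choose $16\ell-1$ disjoint pairs $\{\sigma,\sigma'\}$ in $H\setminus\{1\}$, and call each polynomial $w_\sigma^2-w_{\sigma'}^2$ a *register*. We allocate distinct registers and form *residuals* as follows.

- **Tolerance.** Use registers $\eta_0,\dots,\eta_{4\ell}$, with residuals $4\eta_0-1$ and $\eta_i-\eta_{i-1}^2$. Write $\tau=\eta_{4\ell}$.
- **Product.** Use registers $r_j,r_j'$ for $1\le j\le4\ell$, with residuals $r_{j-1}\Pi_jr_j'-1$ and $r_jr_j'-1$, where $r_0=1$. Write $r=r_{4\ell}$.
- **Bound.** Use registers $\rho_0,\dots,\rho_\ell,z'$, with residuals $\rho_0-2$, $\rho_i-\rho_{i-1}^2$ and $r^2+z'^2-\rho_\ell^2$.
- **Nodes.** Use one register $\gamma$ for each node of $\Gamma$. Its residual is $\gamma(\gamma-1)$ for a Boolean input, $\gamma-r$ for the real input, $\gamma-c$ for a constant $c$, and $\gamma-(\gamma'\circ\gamma'')$ for a gate $\circ$ with operands $\gamma',\gamma''$.
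- **Output.** Use a register $z''$, with residual $\gamma_{\rm out}+1+z''^2$.

This takes at most $14\ell+4\le16\ell-1$ registers. Every residual has degree at most $36$ in $\boldsymbol w$. Define
$$Q=100\sum_{\text{residuals}}(\text{residual})^2+\tau^4-\tau^2.$$
Then $Q$ has degree at most $72$, satisfies $Q\ge-\frac14$, and can be expanded in polynomial time.

*Part 1.* Since $d$ is even, we may assume $y>0$. At $\hat y$, the $\Pi_j$ are non-zero and have product $v$. Keep these values fixed, and regard the registers for the moment as independent real variables. As $|v|\le R$ and $\Gamma(\boldsymbol b,v)\le-1$, they can be given values that make every residual zero. For these values $0<\tau<1$, so the expression defining $Q$ is negative.

Every real number is a difference of two positive squares. By Lemma 2, we can choose $u\in\mathcal U$ so that the registers at $\widehat{yu}$ are arbitrarily close to the chosen values, while the $\Pi_j$ are unchanged. By continuity, $Q(\widehat{yu})<0$ for a suitable $u$. Also $yu>0$.

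*Part 2.* Suppose $Q(\boldsymbol w)<0$. Then $0<|\tau|<1$, and every residual has absolute value less than $\epsilon=|\tau|/10$.

We first bound $\epsilon$. Put $\beta_i=\frac12(0.6)^{2^i}$, so that $\beta_{i+1}=2\beta_i^2$. We have $|\eta_0|\le\beta_0$, $|\eta_{i+1}|\le\eta_i^2+\epsilon$ and $4\epsilon^2+\epsilon\le2\epsilon$. Induction gives $|\eta_i|\le\max(\beta_i,2\epsilon)$. Since $|\eta_{4\ell}|=10\epsilon$, we conclude that
$$\epsilon\le\beta_{4\ell}\le2^{-2^{4\ell-1}}.$$

Let $M=(4R)^{2^\ell}$. It bounds the absolute value of every node of $\Gamma$, evaluated exactly, when $\boldsymbol b$ is Boolean and $|v|\le4R$. Since $\log_2(4M)\le2^{2\ell+2}$, we have
$$(4M)^{\ell+1}\epsilon<\tfrac14. \tag{5}$$
Suppose the operands of a gate have exact values bounded by $M$, and their registers have errors at most $\epsilon'\in[\epsilon,1]$. Then the register of the gate has error at most
$$2M\epsilon'+\epsilon'^2+\epsilon\le4M\epsilon'. \tag{6}$$

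Applying (5) and (6) to the chain $\rho_0,\dots,\rho_\ell$ gives $|\rho_\ell-R|<\frac14$. Hence $|r|\le2R$.

The product residuals give $|r_{j-1}\Pi_j/r_j-1|\le3\epsilon$. Multiplying over $j$ and writing $v=\prod_\sigma w_\sigma$, we get $|v/r-1|\le24\ell\epsilon$. Thus $|v|\le4R$, and the register of the real input is within $49\ell R\epsilon\le M\epsilon$ of $v$.

Each Boolean register is within $2\epsilon$ of a bit. Let $\boldsymbol b$ consist of these bits. By (5) and (6), $|\gamma_{\rm out}-\Gamma(\boldsymbol b,v)|<\frac14$. The output residual gives $\gamma_{\rm out}<-1+\epsilon$, and therefore $\Gamma(\boldsymbol b,v)<0$. ∎
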